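# A Short Proof of the Decoupled Design Theorem for Time-Varying Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiltz and Dimarogonas showed that a shiftable Control Barrier Function (CBF) of an equivariant system remains a CBF when it is moved by the equivariance and raised by a bounded offset, provided that the two variations obey a joint rate bound. Their proof combines a chain rule for Dini derivatives with a comparison lemma, which is established in five cases under a convexity or concavity assumption. This article gives a short, self-contained proof that uses neither. The comparison function of the time-varying CBF is written down as a single maximum, and the barrier inequality follows by adding two increments. The convexity or concavity assumption drops out. As in the original proof, the inequality is obtained on the domain of the given CBF, carried along by the transformation. Examples show that a fixed domain, compact safe sets and piecewise differentiability in time, which the original definition also lists, cannot be deduced without further hypotheses.

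**Index Terms.** Control Barrier Functions, Comparison Functions, Time-Varying Systems, Equivariance, Dini Derivatives.

## I. Introduction

A Control Barrier Function (CBF) [1], [2] certifies that the admissible inputs of a system suffice to keep its state in a safe set. Such certificates are costly to compute, so one would like to reuse them when the constraint moves. Wiltz and Dimarogonas showed how to do this for time-varying offsets in [3], [4], and for motions along an equivariance $D$ of the dynamics in [5]. The main result of the latter, [5, Thm. 5], starts from a shiftable CBF $b$. It states that

$$B(t,x):=b\big(D(x;\boldsymbol p(t))\big)+\boldsymbol\lambda(t)\tag{1}$$

is a time-varying CBF whenever the parameter $\boldsymbol p$ and the bounded offset $\boldsymbol\lambda$ satisfy a joint rate bound.

The main difficulty is to find one comparison function for $B$ that serves all values of the offset. In [5], it is supplied by a lemma on sums of comparison functions, proved in [6] and in [4, Lemmas 6 and 7]. That proof extends a convex or concave function to the real line and then treats three cases for convex functions and two for concave ones. The lemma is combined in [5] with a perturbation estimate and a chain rule for Dini derivatives. We are not aware of another proof of the theorem.

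In this article, we replace the lemma by the formula

$$\beta(s)=\max_{\xi\in[0,\Lambda]}\{\alpha(s-\xi)-\alpha(-\xi)\},$$

where $\alpha$ is the comparison function of $b$ and the offset takes values in $[0,\Lambda]$. We replace the calculus of Dini derivatives by moving first the state and then the time. The resulting proof has no case distinctions, and it requires neither convexity, nor concavity, nor differentiability of $D$ in the parameter.

Like the proof in [5], ours yields the barrier inequality wherever $D(x;\boldsymbol p(t))$ lies in the domain of $b$. The definition of a time-varying CBF in [5] lists three side conditions that are not verified there and that can fail under the hypotheses of the theorem. We treat them separately in Sections III-B and IV-B.

Several ingredients have precedents. For a constant offset $\xi$, Kolathaya and Ames [7, proof of Thm. 1] express $\alpha$ through the shifted barrier and use the margin $-\alpha(-\xi)$ to absorb a disturbance. The same margin bounds the rate of the offset in [4, Cor. 5], there under convexity or concavity. Maximizing over a compact set is a standard way of building comparison functions, see the survey [8]. Splitting an increment is classical for Lipschitz Lyapunov functions [9]. Our contribution is the observation that these devices suffice for the whole theorem.

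*Notation:* Trajectories are written in boldface. A class $\mathcal K$ function on $\mathbb R_{\ge0}$, or an extended class $\mathcal K_e$ function on $\mathbb R$, is continuous, strictly increasing and zero at zero. (Continuity is explicit in [3], [6], [10] and is left implicit in [5], which refers to [10].) The Dini derivative is $d\phi(x;v):=\liminf_{\varepsilon\downarrow0}(\phi(x+\varepsilon v)-\phi(x))/\varepsilon$, taken componentwise for vector-valued $\phi$. As in [4], a function of time is *piecewise differentiable* if it is continuously differentiable on each interval $[t_i,t_{i+1})$ of a locally finite partition.

## II. Background

We study the control system

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m,\tag{2}$$

with Lipschitz continuous $f$.

### A. Equivariances

**Definition 1** (Equivariant dynamics [5]). Let $D(\cdot\,;p)$, $p\in\mathcal P$, be diffeomorphisms of $\mathbb R^n$ with Jacobians $J_D(\cdot\,;p)$, where $\mathcal P$ is a subset of a Euclidean space. System (2) is *equivariant* with respect to $D$ if there are bijections $D_u(\cdot\,;p):\mathcal U\to\mathcal U$ such that, for all $x$, $u$ and $p$,

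$$f\big(D(x;p),D_u(u;p)\big)=J_D(x;p)\,f(x,u).\tag{3}$$

### B. CBFs in the Dini Sense

For a function $b:\mathbb R^n\to\mathbb R$, write $\mathcal C_\lambda:=\{y\mid b(y)\ge-\lambda\}$.

**Definition 2** (Shiftable CBF [3], [5]). Let $0<\Lambda<\infty$. A locally Lipschitz function $b$ is a *$\Lambda$-shiftable CBF* on a domain $\mathcal D\supseteq\mathcal C_\Lambda$, with extended class $\mathcal K_e$ function $\alpha$, if

$$\sup_{u\in\mathcal U}db\big(y;f(y,u)\big)\ge-\alpha(b(y))\qquad\forall y\in\mathcal D.\tag{4}$$

The shiftable CBFs of [5] satisfy this definition with $\mathcal D=\mathcal C_\Lambda$.

**Definition 3** (Time-varying CBF, cf. [4], [5]). Let $B:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R$ be locally Lipschitz in $x$, and upper semi-continuous in $t$ with upward jumps as its only discontinuities. Let $\mathcal C(t):=\{x\mid B(t,x)\ge0\}\subseteq\mathcal D(t)$ for all $t$. Then $B$ is a *time-varying CBF* on $\mathcal D(\cdot)$, with extended class $\mathcal K_e$ function $\beta$, if

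$$\sup_{u\in\mathcal U}dB\big(t,x;1,f(x,u)\big)\ge-\beta(B(t,x))\qquad\forall t\ge0,\ x\in\mathcal D(t).\tag{5}$$

Section III-B compares this with the wording of [5, Def. 4].

### C. Auxiliary Result on Comparison Functions

**Lemma 1.** Let $\alpha$ be an extended class $\mathcal K_e$ function and $0<\Lambda<\infty$. Then

$$\beta(s):=\max_{\xi\in[0,\Lambda]}\{\alpha(s-\xi)-\alpha(-\xi)\}\tag{6}$$

is an extended class $\mathcal K_e$ function, and

$$\alpha(r)-\alpha(-\xi)\le\beta(r+\xi)\qquad\forall r\in\mathbb R,\ \xi\in[0,\Lambda].\tag{7}$$

*Proof.* The expression in braces is continuous in $(s,\xi)$, and $[0,\Lambda]$ is compact. Hence the maximum is attained and $\beta$ is continuous. The expression vanishes at $s=0$, so $\beta(0)=0$. If $s<s'$ and $\xi$ is a maximizer for $s$, then

$$\beta(s)<\alpha(s'-\xi)-\alpha(-\xi)\le\beta(s').$$

Finally, (7) follows from (6) with $s=r+\xi$. ∎

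## III. Main Results

Throughout this section, $b$ is a $\Lambda$-shiftable CBF on $\mathcal D$ with function $\alpha$, and system (2) is equivariant with respect to $D$. The constants $\ell_b,\ell_D$ and the trajectories $\boldsymbol p,\boldsymbol\lambda$ are those of [5].

**Assumption 1.** The map $D$ is continuous in its parameter, and $\ell_b,\ell_D$ are local Lipschitz constants in the following sense. Whenever $y=D(x;p)\in\mathcal D$, the function $b$ is $\ell_b$-Lipschitz near $y$, and $\|D(z;q)-D(z;p)\|\le\ell_D\|q-p\|$ for all $(z,q)\in\mathbb R^n\times\mathcal P$ near $(x,p)$.

**Assumption 2.** The parameter $\boldsymbol p:\mathbb R_{\ge0}\to\mathcal P$ is locally Lipschitz. The offset $\boldsymbol\lambda:\mathbb R_{\ge0}\to[0,\Lambda]$ is piecewise differentiable and upper semi-continuous, and it jumps only upward.

### A. Time-Variations via Equivariances and Offsets

We begin with a frozen parameter. The following is the idea behind [5, Prop. 3], stated for increments.

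**Proposition 2.** Let $x\in\mathbb R^n$, $u\in\mathcal U$ and $p\in\mathcal P$, and put $y:=D(x;p)$ and $\tilde u:=D_u(u;p)$. Then, as $\varepsilon\downarrow0$,

$$b\big(D(x+\varepsilon f(x,u);p)\big)=b\big(y+\varepsilon f(y,\tilde u)\big)+o(\varepsilon).\tag{8}$$

*Proof.* By the differentiability of $D(\cdot\,;p)$ and (3), the two arguments of $b$ differ by $o(\varepsilon)$. Both tend to $y$, near which $b$ is Lipschitz. ∎

We now let the parameter and the offset vary together.

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that

$$\ell_b\ell_D\|d\boldsymbol p(t;1)\|-d\boldsymbol\lambda(t;1)\le-\alpha(-\boldsymbol\lambda(t))\tag{9}$$

for almost all $t\ge0$. Then $B$ in (1) is a time-varying CBF on $\mathcal D(t):=\{x\mid D(x;\boldsymbol p(t))\in\mathcal D\}$, with $\beta$ given by (6).

*Proof.* The function $B-\boldsymbol\lambda$ is locally Lipschitz in $x$ and continuous in $t$, so $B$ has the regularity required in Definition 3. Moreover, $\mathcal C(t)\subseteq\mathcal D(t)$ because $\boldsymbol\lambda(t)\le\Lambda$.

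To prove (5), fix $t\ge0$, $x\in\mathcal D(t)$ and $u\in\mathcal U$, and put

$$y:=D(x;\boldsymbol p(t)),\qquad\tilde u:=D_u(u;\boldsymbol p(t)),\qquad x_\varepsilon:=x+\varepsilon f(x,u).$$

First move the state. By (8),

$$B(t,x_\varepsilon)-B(t,x)=b\big(y+\varepsilon f(y,\tilde u)\big)-b(y)+o(\varepsilon).\tag{10}$$

Then move the time. For small $\varepsilon>0$, both $\boldsymbol p$ and $\boldsymbol\lambda$ are Lipschitz on $[t,t+\varepsilon]$, so their increments are the integrals of their derivatives. Using Assumption 1 with $(z,q)=(x_\varepsilon,\boldsymbol p(t+\varepsilon))$ in the first line and (9) in the last, we get

$$\begin{aligned}
B(t+\varepsilon,x_\varepsilon)-B(t,x_\varepsilon)
&\ge\boldsymbol\lambda(t+\varepsilon)-\boldsymbol\lambda(t)-\ell_b\ell_D\|\boldsymbol p(t+\varepsilon)-\boldsymbol p(t)\|\\
&\ge\int_t^{t+\varepsilon}\big(\dot{\boldsymbol\lambda}(\tau)-\ell_b\ell_D\|\dot{\boldsymbol p}(\tau)\|\big)\,d\tau\\
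&\ge\int_t^{t+\varepsilon}\alpha(-\boldsymbol\lambda(\tau))\,d\tau=\varepsilon\,\alpha(-\boldsymbol\lambda(t))+o(\varepsilon).
\end{aligned}\tag{11}$$

Add (10) and (11), divide by $\varepsilon$ and take the lower limit:

$$dB\big(t,x;1,f(x,u)\big)\ge db\big(y;f(y,\tilde u)\big)+\alpha(-\boldsymbol\lambda(t)).$$

As $u$ ranges over $\mathcal U$, so does $\tilde u$. Since $y\in\mathcal D$, we conclude that

$$\sup_{u\in\mathcal U}dB\big(t,x;1,f(x,u)\big)\overset{(4)}{\ge}-\alpha(b(y))+\alpha(-\boldsymbol\lambda(t))\overset{(7)}{\ge}-\beta\big(b(y)+\boldsymbol\lambda(t)\big),$$

which is (5). ∎

Both theorems of [5] are special cases, and their convexity or concavity hypothesis on $\alpha_p$ is not needed.

**Corollary 4** (cf. [5, Thms. 4 and 5]). Let Assumptions 1 and 2 hold, and let $\alpha_p$ be any class $\mathcal K$ function with $\alpha(-\xi)\le-\alpha_p(\xi)$ on $[0,\Lambda]$. If

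$$\ell_b\ell_D\|d\boldsymbol p(t;1)\|-d\boldsymbol\lambda(t;1)\le\alpha_p(\boldsymbol\lambda(t))\qquad\forall t\ge0,\tag{12}$$

then $B$ is a time-varying CBF on $\mathcal D(\cdot)$. For a constant offset $\lambda$, it thus suffices that $\|d\boldsymbol p(t;1)\|\le\alpha_p(\lambda)/(\ell_b\ell_D)$ for all $t\ge0$.

*Proof.* Since $\alpha_p(\boldsymbol\lambda(t))\le-\alpha(-\boldsymbol\lambda(t))$, condition (12) implies (9). ∎

This completes the proof. The remainder of the article relates it to [5].

### B. Relation to the Original Proof and Statement

The comparison lemma [5, Lemma 2] asks for an extended class $\mathcal K_e$ function $\beta$ with $\alpha(r)+\alpha_p(\xi)\le\beta(r+\xi)$ for $r\ge-\Lambda$ and $\xi\in[0,\Lambda]$. This is immediate from (7), for all real $r$ and without convexity or concavity. For concave $\alpha_p$, the works [4], [6] also allow $\Lambda=\infty$. That case is not part of [5], and we do not treat it.

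*Remark 1.* The integral in (11) takes the place of the chain rule $d(q\circ r)(x;v)=dq(r(x);dr(x;v))$ in [5, eq. (10)]. That rule can fail if $r$ has no one-sided derivative. For $q(y)=-y$ and the Lipschitz function $r(t)=t\sin(\log|t|)$, $r(0)=0$, its two sides at $x=0$, $v=1$ are $-1$ and $1$. Estimate (11) holds at every $t$, even where $\boldsymbol p$ behaves like this $r$.

*Remark 2.* Corollary 4 remains valid if "piecewise differentiable" only means differentiable on the open intervals $(t_i,t_{i+1})$. Indeed, (12) gives $d\boldsymbol\lambda(t;1)\ge\alpha(-\Lambda)$ for every $t$. Together with upper semi-continuity, this makes $\boldsymbol\lambda$ right-continuous, and $g(\tau):=\boldsymbol\lambda(\tau)-\alpha(-\Lambda)\tau$ is nondecreasing on $[t,t+\varepsilon]$ for small $\varepsilon$. Lebesgue's inequality $g(t+\varepsilon)-g(t)\ge\int_t^{t+\varepsilon}\dot g$ for nondecreasing functions [11, Ch. 5] then justifies the second line of (11).

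Besides the requirements of Definition 3, the wording of [5, Def. 4] includes three side conditions. The proofs in [5] do not verify them, and Section IV-B shows that none of them follows from the hypotheses of [5, Thms. 4 and 5]. They can be checked directly on the data as follows.

1. *A domain independent of time.* Any fixed set that contains every $\mathcal C(t)$ and is contained in every $\mathcal D(t)$ will do. In particular, $\mathbb R^n$ is such a set if $\mathcal D=\mathbb R^n$, and $\mathcal D(0)$ is one if $\boldsymbol p$ is constant.
2. *Compactness of $\mathcal C(t)$.* This set is homeomorphic to $\mathcal C_{\boldsymbol\lambda(t)}$, so it is compact exactly when $\mathcal C_{\boldsymbol\lambda(t)}$ is. It is always closed, which is what [4, Def. 3] requires.
3. *Piecewise differentiability of $B$ in time.* This holds if $b$ and $D$ are continuously differentiable and $\boldsymbol p$ is piecewise differentiable. The proof in [5] appeals instead to local Lipschitz continuity, which $B-\boldsymbol\lambda$ has whenever $D$ is locally Lipschitz.

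## IV. Examples

Both examples use the single integrator $\dot x=u$, $u\in[-1,1]^n$, with $D(x;p)=x-p$ and $\ell_b=\ell_D=1$.

### A. Waypoint Tracking

The first example of [5] has $b(x)=-\|x\|$ and a sigmoid comparison function, which equals $\alpha(s)=\tanh(4s)$. Here

$$\alpha(s-\xi)-\alpha(-\xi)=\frac{2\sinh(4s)}{\cosh(4s)+\cosh(4s-8\xi)}.$$

The maximum over $[0,\Lambda]$ is attained at $\xi=s/2$ if $0\le s\le2\Lambda$, and at $\xi=\Lambda$ otherwise. Therefore

$$\beta(s)=\begin{cases}2\tanh(2s),&0\le s\le2\Lambda,\\ \tanh(4s-4\Lambda)+\tanh(4\Lambda),&\text{otherwise.}\end{cases}$$

This one function serves all trajectories $\boldsymbol p,\boldsymbol\lambda$ admitted by Theorem 3. For $\boldsymbol\lambda\equiv0.25\le\Lambda$, condition (9) gives the speed bound $\tanh(1)\approx0.76$ found in [5].

### B. The Side Conditions Require Further Hypotheses

Let $n=1$, $\Lambda=1$, $\boldsymbol\lambda\equiv1$ and $\alpha(s)=\alpha_p(s)=s$. Then every $1$-Lipschitz $\boldsymbol p$ satisfies (12). Consider

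$$b_1(y):=\max\{1-|y|,\,-2\},\qquad b_2(y):=\max\{1-|y|,\,-e^{-|y|}\}.$$

Both functions are $1$-Lipschitz and have the compact zero superlevel set $[-1,1]$. Both satisfy (4) on $\mathcal C_1$: take $u=0$ at the origin, $u=-\operatorname{sgn}y$ at the other points where the first term is active, and $u=\operatorname{sgn}y$ elsewhere. All hypotheses of [5, Thms. 4 and 5] therefore hold in each of the following cases.

1. Take $b=b_1$ and $\boldsymbol p(t)=t$. A fixed domain must contain $0\in\mathcal C(0)$. However, $B\equiv-1$ near $(t,x)=(4,0)$, where (5) would require $0\ge-\beta(-1)$. No extended class $\mathcal K_e$ function satisfies this.
2. Take $b=b_2$ and any $1$-Lipschitz $\boldsymbol p$. Then $\mathcal C(t)=\mathbb R$ is not compact.
3. Take $b=b_1$ and a $1$-Lipschitz $\boldsymbol p$ with values in $[0,1]$ and infinitely many corners in a bounded interval. Then $B(t,1)=1+\boldsymbol p(t)$ is not piecewise differentiable.

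## V. Conclusion

For a shiftable CBF of an equivariant system, a bounded offset and the rate bound of [5], the barrier inequality on the transported domain follows from one maximum and two increments. The comparison function (6) depends only on $\alpha$ and $\Lambda$, so it can be computed once, together with the time-invariant CBF. No convex or concave function $\alpha_p$ has to be chosen, and the whole margin $-\alpha(-\boldsymbol\lambda(t))$ is available for the time-variation.
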